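# The Price of Combining Lower- and Upper-Bounded Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

Equitable load (**EL**) clustering asks for a $k$-median solution in which every cluster has between $L$ and $U$ points. A recent approach solves the two one-sided problems separately and combines the answers. From an upper-bounded solution of cost $A$ and a lower-bounded solution of cost $B$, it obtains cost $7A+2B$ while adding $U$ to the largest permitted load. We determine how far this can be improved.

Suppose the upper-bounded solution has loads at most $W\ge U$, and the output must have loads in $[L,M]$, where $M\ge W$. If $M\le 2L-2$, no bound in terms of $A$ and $B$ exists. If $M\ge 2L-1$, we achieve cost $\rho A+(\rho+1)B$, where $\rho=\max\{1,L/(M-W+1)\}$, in $O(k^3+n)$ time. We construct instances with prescribed candidate centers on which this cost is optimal up to a factor of $1-2/L$. Thus the best constants valid for all $L$ are $1$ and $2$, in place of $7$ and $2$. We also find the violation threshold for facility-dependent bounds when both inputs respect their own bounds, and we improve the Euclidean $k$-means guarantee from $352A+192B$ to $2A+3B$.

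## 1 Introduction

Clustering is often used to decide which facility serves which client, and the size of a cluster is then a workload. A clinic with too few patients cannot cover its costs, and one with too many cannot treat them. Each of these constraints has its own algorithms, built on different techniques. It is therefore attractive to treat the constraints separately and merge the two results.

The manuscript *EL-Clustering: Clustering with Equitable Load Constraints* (Anonymous), which we call the EL paper, shows that this works for $k$-median; see also Gupta et al. (2022) and Dabas et al. (2025). Its merged solution respects the lower bound and costs a constant times the two input costs. The factor by which the upper bound is violated grows by one. The EL paper ends with three questions. Can this additional violation be removed? Can the bounds depend arbitrarily on the facility? Can the constants for $k$-means be reduced?

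In this paper, we answer these questions for guarantees stated in terms of the two input costs. Such a guarantee implies that an instance with two cheap one-sided solutions also has a cheap two-sided solution. We give examples that limit every statement of this kind, regardless of running time. We then give new combination algorithms that match the examples.

**Organization of the Paper.** Section 2 fixes notation, Section 3 states the results, and Section 4 discusses related work. Section 5 explains the ideas. Section 6 proves the lower bounds, Section 7 gives the matching algorithm, and Section 8 concludes. Appendix A treats facility-dependent bounds and Appendix B treats other objectives.

## 2 Notation, Problem Statement, and Background

An instance consists of a set $\mathcal C$ of $n$ clients and a set $\mathcal F$ of facilities in a space with metric $c$, together with positive integers $k$ and $L\le U$. Several clients or facilities may share a location. A solution opens a subset of $\mathcal F$ and assigns each client $j$ to an open facility $\sigma(j)$, at cost $\sum_j c(j,\sigma(j))$. The *load* of a facility is its number of clients. In an *$[L,M]$-solution*, every open facility has load in $[L,M]$. The instance is *feasible* if it has an $[L,U]$-solution with at most $k$ open facilities, and **EL** Clustering asks for the cheapest one.

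We study the following problem, for a real $\beta\ge1$.

> **Combination**
>
> **Input:** A solution $S_U=(\mathcal F_U,\sigma_U)$ with loads at most $W=\lfloor\beta U\rfloor$, a solution $S_L=(\mathcal F_L,\sigma_L)$ with loads at least $L$, each opening at most $k$ facilities, and an integer $M\ge W$.
>
> **Output:** A cheap $[L,M]$-solution that opens at most $k$ facilities.

We write $a_j=c(j,\sigma_U(j))$ and $b_j=c(j,\sigma_L(j))$, so the input costs are $A=\sum_j a_j$ and $B=\sum_j b_j$. Throughout,

$$t=M-W+1,\qquad \rho=\max\{1,\ L/t\}.$$

Thus $t$ is the smallest number of extra clients that a facility of load $W$ cannot accept. A solution has *violation* $\gamma$ if its loads are at most $\gamma U$.

The EL paper obtains cost $7A+2B$ with violation $\beta+1$ in $O(k^3+n)$ time. When $2L\le U$, it also obtains cost $O(1/\epsilon)(7A+2B)$ with violation $\beta+\epsilon$.

## 3 Our Results

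Our first theorem limits every combination algorithm.

**Theorem 3.1.** *Let $2\le L\le U\le W\le M$ be integers.*

*(a) If $M\le2L-2$, then for every $D>0$ there is a feasible instance with $A=B=0$ in which every $[L,M]$-solution costs at least $D$.*

*(b) For all $A,B\ge0$ and $\delta>0$, there is a feasible instance on a tree metric, with input solutions of costs $A$ and $B$, in which every $[L,M]$-solution costs at least*

$$\rho A+\Big(\rho+1-\frac{2\rho}{L}\Big)B-\delta .$$

*Both statements hold however many facilities the solution opens.*

Our second theorem shows that the threshold in (a) is exact, and that (b) is tight apart from the term $2\rho/L$.

**Theorem 3.2.** *If $M\ge2L-1$, then an $[L,M]$-solution of cost at most $\rho A+(\rho+1)B$ can be computed in $O(k^3+n)$ time. It opens only facilities of $\mathcal F_U$.*

For the two settings of the EL paper, these theorems give the following.

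**Corollary 3.3.** *The following guarantees can be achieved while respecting the lower bound and opening at most $k$ facilities.*

1. *Violation $\beta+1$ and cost $A+2B$.*
2. *If $2L\le U$ and $0<\epsilon\le\frac12$, violation $\beta+\epsilon$ and cost $\frac1{2\epsilon}A+\big(\frac1{2\epsilon}+1\big)B$.*

*Among guarantees valid for all admissible $L$ and $U$, none of these four coefficients can be lowered, even if the other coefficient is raised. In item 1 this remains true for every larger constant violation. For $\beta=1$, the violation in item 1 cannot be replaced by any constant below $2$, whatever the coefficients.*

Both one-sided problems are relaxations of **EL** Clustering. Hence $\alpha_U$- and $\alpha_L$-approximate inputs yield an $(\alpha_U+2\alpha_L)$-approximation with violation $\beta+1$, in place of $7\alpha_U+2\alpha_L$.

Next, let each facility $i$ have its own integer bounds $1\le L_i\le U_i$. The loads in $S_U$ are now at most $\beta U_i$, and those in $S_L$ are at least $L_i$. Call $\max_iL_i/\min_iU_i$ the *spread* of the instance. The EL paper handles spread at most $1$.

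**Theorem 3.4.** *Let $\lambda\ge1$ and consider instances of spread at most $\lambda$.*

*(a) If $1\le\gamma<\max\{2,\lambda\}$, then for every $D>0$ there is a feasible instance with $\beta=1$ and $A=B=0$ in which every solution with loads in $[L_i,\gamma U_i]$ costs at least $D$.*

*(b) If $\gamma\ge\max\{2,\lambda\}$ and $\gamma>\beta$, then in $O(k^2+n)$ time one can compute a solution with at most $k$ facilities, loads in $[L_i,\gamma U_i]$, and cost at most*

$$3A+2B+\frac{\beta}{\gamma-\beta}(A+B).$$

For $\beta=1$, the least violation that always permits a combination is therefore exactly $\max\{2,\lambda\}$, and it comes with cost at most $4A+3B$. No constant violation suffices for arbitrary bounds.

Appendix B gives corresponding upper and lower bounds for Euclidean $k$-means and for $k$-center.

Our lower bounds compare the output with $A$ and $B$. They are not hardness of approximation results, since the two-sided optimum is itself expensive in these instances.

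## 4 Additional Related Work

With upper bounds alone, $k$-median has constant-factor approximations with violation $1+\epsilon$ (Demirci & Li, 2016; Dai & Li, 2026). With lower bounds alone, constant factors are known for facility location (Svitkina, 2010; Ahmadian & Swamy, 2012) and for $k$-median (Arutyunova & Schmidt, 2021).

With both bounds, Friggstad et al. (2016) and Gupta et al. (2021) give bicriteria algorithms for facility location. Dick et al. (2017) give bicriteria algorithms for clustering in which every point is assigned several times. For $k$-center, Ding et al. (2017) and Rösner & Schmidt (2018) obtain constant factors without violation. The latter call a capacitated algorithm repeatedly and compare with the two-sided optimum, so our threshold does not apply to them.

When there is no upper bound, the cost $A+2B$ is known: one sends each cluster of $S_L$ to the facility of $\mathcal F_U$ nearest to its center. This is the nesting argument of Lin et al. (2010), and Arutyunova & Schmidt (2021) use this bound for lower-bounded $k$-median. That rule can overload a facility without limit. Theorem 3.2 achieves the same cost with an overload of at most $L-1$.

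We use several existing ideas. Moving clients to the centers of an auxiliary solution is standard; see Svitkina (2010) and Adamczyk et al. (2019). The forest structure of optimal transportation plans is classical, and Li (2015) uses it for capacitated $k$-median. The stars and the bag in Appendix A come from the EL paper and Gupta et al. (2022).

## 5 High Level Idea of Our Bounds

Place $M+1$ clients at an isolated location. They do not fit in one cluster, and if $M+1<2L$ they cannot form two. Each constraint alone can be met at no cost, but the two together cannot. This gives the threshold.

Above the threshold, consider a facility that has $W$ clients of its own and $t$ more nearby. An upper-bounded solution sends these $t$ clients elsewhere. A two-sided solution must also open a second facility, and it must send $L$ clients there. This gives the ratio $L/t$.

The algorithm shows that nothing worse happens. We regard each cluster of $S_L$ as a source of at least $L$ units, and $S_U$ as a plan for shipping these units to $\mathcal F_U$. We improve the plan until its support is a forest with at most one facility of load below $W$ in each tree. If this facility is underloaded, each of its sources also supplies a full facility that is no farther away. When all these sources send it fewer than $t$ units, we close it without increasing the shipping cost. Otherwise we fill it from a source that sends at least $t$ units, which multiplies that shipment by at most $L/t$. The condition $M\ge2L-1$ ensures that no other facility becomes underloaded.

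## 6 Our Lower Bounds for Combination

### 6.1 Constructing the instances

Each example has a *core*, on which we specify $S_U$ and $S_L$. The next lemma turns a core into a feasible instance.

**Lemma 6.1.** *For every $D>0$, a core can be extended to a feasible instance with $k=|\mathcal F|$ and the same $A$ and $B$, such that every solution of cost below $D$ assigns exactly the core clients to core facilities.*

*Proof.* Add a location at distance at least $D$ from the whole core. In a tree metric, attach it by one long edge. Put $R\ge L$ clients there, with $R$ chosen so that the total $n$ is a multiple of $L$, and put $n/L$ facilities there. Giving $L$ clients to each new facility shows feasibility.

Extend $S_L$ by assigning all new clients to one new facility. Extend $S_U$ by assigning them to new facilities in groups of at most $L$. Neither extension adds cost. Any assignment between the core and the new location costs at least $D$. ∎

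Since $D$ is arbitrary, it suffices to prove lower bounds for cores. We use two.

**The point.** There are $M+1$ clients and $M+1$ facilities at one location. The solution $S_U$ gives each client its own facility, and $S_L$ uses a single facility.

**The spider.** A hub $h$ holds one facility and $W$ clients. It has $m$ legs. On leg $r$, an *outer client* $x_r$ lies at distance $b$ from $h$, and a facility $y_r$, the *tip*, lies a further distance $a$ along the leg. The solution $S_U$ assigns the hub clients to $h$ and each $x_r$ to $y_r$, at cost $ma$. The solution $S_L$ assigns all clients to $h$, at cost $mb$.

### 6.2 Analysis

**Lemma 6.2.** *Let $m\ge t$. In an $[L,M]$-solution of the spider, let $N$ be the number of clients served at tips, and let $q$ be the number of outer clients served at their own tips. Then $N\ge\max\{L,\ m-t+1\}$ and $q\le N/L$.*

*Proof.* The hub serves at most $M$ clients, so $N\ge W+m-M=m-t+1\ge1$. Some tip is therefore open, and $N\ge L$. At most $N/L$ tips are open, and each contributes at most one to $q$. ∎

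*Proof of Theorem 3.1.* For (a), use the point, where $A=B=0$. One facility cannot serve $M+1$ clients. Two or more facilities need at least $2L\ge M+2$ clients. So the core has no $[L,M]$-solution, and Lemma 6.1 applies.

For (b), use the spider with $a=A/m$ and $b=B/m$. A hub client pays $0$ at $h$ and $a+b$ at a tip. An outer client pays $b$ at $h$, $a$ at its own tip, and $a+2b$ at any other tip. By Lemma 6.2, the cost of an $[L,M]$-solution is

$$mb+N(a+b)-2bq\ \ge\ B+\frac Nm\Big(A+\big(1-\tfrac2L\big)B\Big).\tag{1}$$

If $t\le L$, take $m=t$, so that $N/m\ge L/t=\rho$. If $t>L$, then $\rho=1$, and the bound $N/m\ge1-(t-1)/m$ approaches $\rho$ as $m$ grows. In both cases (1) gives the claim. ∎

**Remark 6.3 (Relaxing the lower bound).** Suppose the output only needs loads in $[\ell,M]$, where $2\le\ell\le L$. Theorems 3.1 and 3.2 then hold with $\ell$ in place of $L$ in the threshold, in $\rho$, and in the cost bounds. For Theorem 3.2, this is because $S_L$ also satisfies the bound $\ell$. For Theorem 3.1, we keep the constructions and repeat the analysis with $\ell$.

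**Remark 6.4 (Approximation ratio).** For optimal inputs, Corollary 3.3 gives ratio $3$. This is best possible for algorithms that open only facilities of $\mathcal F_L\cup\mathcal F_U$, as ours and that of the EL paper do.

Take the spider with $W=U$, $a=b=1$, and $U+m$ divisible by $L$. Add $(U+m)/L$ facilities at the hub that neither input uses, and let $k=|\mathcal F|$. Every solution costs at least $m$, so both inputs are optimal. The added facilities give an $[L,U]$-solution of cost $m$. A solution that avoids them obeys (1). For any fixed $M$, its ratio is at least $3-2/L-o(1)$ as $m\to\infty$.

## 7 Our Algorithm for Combination

### 7.1 Combining $S_L$ and $S_U$ through a transportation plan

We treat $\mathcal F_L$ and $\mathcal F_U$ as disjoint sets of vertices and call the members of $\mathcal F_L$ *sources*. Source $v$ has supply $n_v=|\sigma_L^{-1}(v)|\ge L$.

A *plan* is a nonnegative integer matrix $g$ on $\mathcal F_L\times\mathcal F_U$ with $\sum_yg(v,y)=n_v$ for all $v$. The load of $y$ is $g(y)=\sum_vg(v,y)$. Given weights $w(v,y)\ge0$, the weight of the plan is $w(g)=\sum_{v,y}g(v,y)w(v,y)$. The inputs define a plan with loads at most $W$, namely

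$$f(v,y)=|\sigma_L^{-1}(v)\cap\sigma_U^{-1}(y)|.$$

For a plan $g$ with loads at most $W$, let $H(g)$ be the following bipartite graph on $\mathcal F_L\cup\{*\}$ and $\mathcal F_U$. If $g(v,y)>0$, it has an edge $vy$ of value $g(v,y)$. If $g(y)<W$, it has an edge $*y$ of value $W-g(y)$ and weight zero.

To *cancel* a cycle of $H(g)$, we alternately raise and lower its values by a common amount until one of them reaches zero. Of the two directions, we choose one that does not increase the weight. This preserves integrality and the sum of the values at each vertex. The result is a plan with loads at most $W$ whose graph has lost an edge and gained none.

**Algorithm 1: Rounding the plan $f$**

1. Cancel cycles, starting from $f$, until the graph is a forest. Let $E$ be the support of the resulting plan.
2. Compute a minimum-weight plan among those supported on $E$ with loads at most $W$.
3. Cancel cycles again until the graph is a forest, and call the result $g$. Root the component of $*$ in $H(g)$ at $*$.
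4. For every $y$ with $0<g(y)<L$, do one of the following.
   - **Close.** If $g(v,y)<t$ for every child $v$ of $y$, then for each such $v$ move all $g(v,y)$ units to the edge between $v$ and one of its children.
   - **Fill.** Otherwise choose a child $v$ of $y$ with $g(v,y)\ge t$. Move $L-g(y)$ units to $vy$ from the edges between $v$ and its children.
5. Return the resulting plan $g'$.

### 7.2 Analysis

We first record what Steps 1–3 achieve.

**Lemma 7.1.** *We have $w(g)\le w(f)$. Moreover, if $g(v,y)>0$, $g(v,z)>0$ and $g(y)<W$, then $w(v,z)\le w(v,y)$.*

*Proof.* None of the three steps increases the weight. In particular, $g$ is still optimal for the problem in Step 2. If $w(v,z)>w(v,y)$, moving one unit from $vz$ to $vy$ would give a lighter plan for that problem. ∎

We next analyze the loads and the weight after Step 4.

**Lemma 7.2.** *If $M\ge2L-1$, then Step 4 is well defined and every nonzero load of $g'$ lies in $[L,M]$. The support of $g'$ is contained in that of $f$.*

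*Proof.* Let $0<g(y)<L$. Since $L\le W$, the facility $y$ is a child of $*$. All sources adjacent to $y$ are therefore its children. Each such source $v$ has $n_v\ge L>g(v,y)$, so it has a child. A child of $v$ lies at depth three and is not adjacent to $*$, so its load is exactly $W$.

The operation for $y$ changes only edges and loads in the subtree of $y$. These subtrees are disjoint, so the operations do not interact.

In a Close operation, the load of $y$ becomes zero. Distinct sources have distinct children, so each receiving facility ends with load between $W$ and $W+t-1=M$.

In a Fill operation, the edges from $v$ to its children carry $n_v-g(v,y)\ge L-g(y)$ units, so the move is possible. The load of $y$ becomes $L$. As $g(y)\ge t$, every child of $v$ keeps load at least

$$W-(L-t)=M+1-L\ge L.$$

All other loads are zero or already lie in $[L,W]$. No step enlarges the support beyond that of $f$. ∎

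**Lemma 7.3.** *If $M\ge 2L-1$, then $w(g')\le\rho\,w(f)$.*

*Proof.* By Lemma 7.1, a Close operation does not increase the weight. A Fill operation has $t\le g(v,y)<L$, and it increases the weight by at most

$$(L-t)\,w(v,y)\le\Big(\frac Lt-1\Big)g(v,y)\,w(v,y)\le(\rho-1)\,g(v,y)\,w(v,y).$$

Different operations use different edges $vy$. Summing gives $w(g')\le\rho\,w(g)\le\rho\,w(f)$. ∎

Finally, we bound the running time.

**Lemma 7.4.** *Constructing $f$ and running Algorithm 1 take $O(k^3+n)$ time.*

*Proof.* The matrix $f$ takes $O(k^2+n)$ time. For Steps 1 and 3, insert the $O(k^2)$ edges one at a time into a forest, canceling the unique cycle whenever one appears. Each insertion takes $O(k)$ time.

Step 2 is a minimum-cost flow problem with integer data, $O(k)$ nodes and $O(k)$ arcs. Orlin (1993) solves such a problem on $\nu$ nodes and $\mu$ arcs in $O(\mu\log\nu\,(\mu+\nu\log\nu))$ time, which here is $O(k^2\log^2k)$. Step 4 takes $O(k)$ time. ∎

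*Proof of Theorem 3.2.* Set $w(v,y)=c(v,y)$. By the triangle inequality,

$$w(f)=\sum_jc(\sigma_L(j),\sigma_U(j))\le A+B.$$

For each source $v$, distribute the clients of $\sigma_L^{-1}(v)$ so that $y$ receives $g'(v,y)$ of them. Open the facilities of $\mathcal F_U$ that receive clients. By Lemma 7.2, this is an $[L,M]$-solution. A client $j$ sent from $v$ to $y$ pays at most $b_j+c(v,y)$. By Lemma 7.3, the total is at most $B+\rho(A+B)$. Lemma 7.4 gives the running time. ∎

*Proof of Corollary 3.3.* For item 1, take $M=W+L-1$. Then $2L-1\le M\le(\beta+1)U$ and $\rho=1$. For item 2, take $M=\lfloor(\beta+\epsilon)U\rfloor\ge2L$. Then $\epsilon U<t\le\epsilon U+2$, so $\rho\le1/(2\epsilon)$.

For optimality, apply Theorem 3.1(b) with $B=0$ or with $A=0$, and let $L\to\infty$. In item 1, we use that $\rho\ge1$ for every $M$. In item 2, we take $U=2L$, so that $\rho\to1/(2\epsilon)$.

For the last claim, let $1\le\gamma<2$ and $L=U=W$. Then $M=\lfloor\gamma L\rfloor\le2L-2$ for large $L$, and Theorem 3.1(a) applies. ∎

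## 8 Conclusion and Future Work

With uniform bounds, two one-sided clusterings can always be combined at bounded cost exactly when loads of $2L-1$ are allowed. Above this threshold, the worst-case cost is $\rho A+(\rho+1)B$, up to a factor of $1-2/L$. With facility-dependent bounds, the required violation grows with the spread.

Several constants remain undetermined. We have not closed the gap of $2\rho/L$ in the coefficient of $B$, and we do not claim that the cost in Theorem 3.4(b) is optimal. The spider also relies on the hub having only one facility. The best coefficients when centers can be placed or duplicated freely remain open.

## References

M. Adamczyk, J. Byrka, J. Marcinkowski, S. M. Meesum, and M. Włodarczyk. Constant-factor FPT approximation for capacitated k-median. In *ESA*, 2019.

S. Ahmadian and C. Swamy. Improved approximation guarantees for lower-bounded facility location. In *WAOA*, 2012.

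Anonymous. EL-Clustering: Clustering with equitable load constraints. Manuscript.

A. Arutyunova and M. Schmidt. Achieving anonymity via weak lower bound constraints for k-median and k-means. In *STACS*, 2021.

R. Dabas et al. EL-Clustering: Combining upper- and lower-bounded clusterings for equitable load constraints. *TMLR*, 2025.

H. Dai and S. Li. Simpler algorithms for capacitated k-median with (1+ε)-violations using new inequalities. arXiv:2610.23348, 2026.

H. G. Demirci and S. Li. Constant approximation for capacitated k-median with (1+ε)-capacity violation. In *ICALP*, 2016.

T. Dick, M. Li, V. K. Pillutla, C. White, M. F. Balcan, and A. Smola. Data driven resource allocation for distributed learning. In *AISTATS*, 2017.

H. Ding, L. Hu, L. Huang, and J. Li. Capacitated center problems with two-sided bounds and outliers. In *WADS*, 2017.

Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Approximating connected facility location with lower and upper bounds via LP rounding. In *SWAT*, 2016.

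N. Gupta, S. Grover, and R. Dabas. Respecting lower bounds in uniform lower and upper bounded facility location problem. In *COCOON*, 2021.

N. Gupta, S. Grover, and R. Dabas. Constant factor approximations for lower and upper bounded clusterings. arXiv:2203.14058, 2022.

S. Li. On uniform capacitated k-median beyond the natural LP relaxation. In *SODA*, 2015.

G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39(8), 2010.

J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41(2), 1993.

C. Rösner and M. Schmidt. Privacy preserving clustering with constraints. In *ICALP*, 2018.

Z. Svitkina. Lower-bounded facility location. *ACM Transactions on Algorithms*, 6(4), 2010.

## A The threshold for general lower and upper bounds

### A.1 The lower bound

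*Proof of Theorem 3.4(a).* If $\gamma<2$, use Theorem 3.1(a) with $L=U=W$ large and $M=\lfloor\gamma L\rfloor$. The spread is $1$.

Otherwise $\gamma<\lambda$. Choose an integer $u$ with $\lfloor\gamma u\rfloor+2\le\lambda u$, and let $N=\lfloor\gamma u\rfloor+1$. The core has $N$ clients and two facilities at one location, with $L_1=U_1=u$ and $L_2=U_2=N+1$. The solution $S_L$ opens the first facility and $S_U$ opens the second, both at cost zero.

The core has too few clients to meet the lower bound of the second facility. It has more than $\gamma U_1$ clients, so the first cannot serve them alone. Now apply the construction of Lemma 6.1 with $u$ in place of $L$, setting both bounds of every new facility to $u$. The spread is $(N+1)/u\le\lambda$. ∎

### A.2 The algorithm

Assume $\gamma>\beta$ and $\gamma\ge\max\{2,\lambda\}$. For all facilities $v$ and $z$, we then have

$$\gamma U_v\ge\max\{2L_v,\ L_z\}.\tag{2}$$

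For $y\in\mathcal F_U$, let $\eta(y)$ be a nearest facility of $\mathcal F_L$, with $\eta(y)=y$ if $y\in\mathcal F_L$. In this appendix, a facility in both sets is a single object. Every client $j$ with $\sigma_U(j)=y$ satisfies

$$c(y,\eta(y))\le c(y,\sigma_L(j))\le a_j+b_j.\tag{3}$$

**Phase 1.** Start from the assignment $\sigma_U$, with no facility *active*. Apply the following rules until neither applies.

- If $y\in\mathcal F_U$ has load below $L_y$ and $\eta(y)$ is not active, make $\eta(y)$ active and open.
- If an active $v$ has load below $L_v$, move to $v$ a client of $\sigma_L^{-1}(v)$ that is currently elsewhere.

The client in the second rule exists because $|\sigma_L^{-1}(v)|\ge L_v$. A client $j$ can move only to $\sigma_L(j)$, so it moves at most once and the phase ends. Let $p_i$ be the resulting load of $i$. Call $y\in\mathcal F_U$ *short* if $p_y<L_y$.

**Lemma A.1.** *After Phase 1, the following hold.*

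1. *Every active $v$, and every $v\in\mathcal F_U$ that is not short, has $L_v\le p_v\le\beta U_v$.*
2. *If $y$ is short, then $y$ holds only clients of $\sigma_U^{-1}(y)$, and $\eta(y)$ is active.*
3. *If $v\notin\mathcal F_U$ is active, then $p_v=L_v$, and $v=\eta(y)$ for some short $y$.*

*Proof.* A facility $v$ gains a client only when it is active and has load below $L_v\le\beta U_v$. Together with the stopping condition, this gives item 1. A short facility is therefore inactive, which with the stopping condition gives item 2.

An active $v\notin\mathcal F_U$ starts empty, so it ends with load exactly $L_v$. It was activated by some $y\ne v$ with $\eta(y)=v$, and hence $y\notin\mathcal F_L$. Such a $y$ never gains clients, so it is short at the end. ∎

**Phase 2.** For each active $v$, start with an empty bag. Visit the short facilities $y$ with $\eta(y)=v$ in nonincreasing order of $c(v,y)$. If the bag holds at least $L_y-p_y$ clients, move exactly that many to $y$. Otherwise close $y$ and put its clients in the bag.

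Let $Q$ be the final bag and let $N=p_v+|Q|$. If $Q\ne\emptyset$, let $z$ be the last facility that was closed. Finish according to the following cases.

- *Case I: $N\le\gamma U_v$.* Assign $Q$ to $v$.
- *Case II: $N>\gamma U_v$ and $N\ge L_v+L_z$.* Reopen $z$. Give it $Q$ and $L_z-|Q|$ clients of $v$.
- *Case III: $N>\gamma U_v$ and $N<L_v+L_z$.* Reopen $z$, give it all $N$ clients, and close $v$.

If $N>\gamma U_v$, then $Q\neq\emptyset$ by Lemma A.1, so $z$ exists. The bag held fewer than $L_z$ clients just after $z$ was closed, and it has not grown since. Hence $|Q|<L_z$.

### A.3 Analysis

**Lemma A.2.** *Every open facility $i$ has load in $[L_i,\gamma U_i]$, and at most $|\mathcal F_U|$ facilities are open.*

*Proof.* A short facility $y$ that was never closed has load $L_y$. Facilities untouched by Phase 2, and $v$ in Case I, have admissible loads by Lemma A.1.

In Case II, $z$ has load $L_z$. The load of $v$ is $N-L_z$, which is at least $L_v$ and less than $p_v$.

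In Case III, (2) gives $2L_v<N<L_v+L_z$, so $L_v<L_z$. Using (2) again, $L_z<N<2L_z\le\gamma U_z$.

Now let $v\notin\mathcal F_U$ be open at the end. It is active and was not handled by Case III. Case II implies $p_v>L_v$, which Lemma A.1 excludes. So Case I applied. At least one short facility was visited for $v$. The first was closed because the bag was empty, and it was not reopened. Distinct $v$ give distinct closed facilities of $\mathcal F_U$, which proves the count. ∎

**Lemma A.3.** *The cost is at most $3A+2B+\frac\beta{\gamma-\beta}(A+B)$.*

*Proof.* After Phase 1, client $j$ pays $a_j$ or $b_j$. Suppose $j$ enters the bag of $v$ from $y=\sigma_U(j)$. It ends at $v$, or at a facility no farther from $v$ than $y$ is. By (3), it pays at most $a_j+2c(y,v)\le3a_j+2b_j$.

It remains to count the moves from $v$ to $z$ in Cases II and III. These add at most $p_v\,c(v,z)$. In both cases,

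$$|Q|>\gamma U_v-p_v\ge\frac{\gamma-\beta}{\beta}\,p_v .$$

Every $j\in Q$ came from a facility at least as far from $v$ as $z$ is, so (3) gives $c(v,z)\le a_j+b_j$. The added cost is thus at most $\frac\beta{\gamma-\beta}\sum_{j\in Q}(a_j+b_j)$. The bags are disjoint, and summing proves the lemma. ∎

Computing $\eta$ and sorting take $O(k^2)$ time. Each client moves a constant number of times, so with a work list for Phase 1 the rest takes $O(k+n)$ time. Together with Lemmas A.2 and A.3, this proves Theorem 3.4(b).

## B Bounds for other related problems

### B.1 Euclidean $k$-means

Here clients and facilities are points of a Euclidean space, and all costs, including $A$ and $B$, are sums of squared distances. Put $T=(\sqrt A+\sqrt B)^2$.

**Theorem B.1.** *If $M\ge2L-1$, an $[L,M]$-solution of cost at most $B+\rho T$ that opens only facilities of $\mathcal F_U$ can be computed in polynomial time. Conversely, for $L\ge2$, $A,B\ge0$ and $\delta>0$, there is a feasible instance with a prescribed finite set $\mathcal F$ in which every $[L,M]$-solution costs at least $B+(1-2/L)\rho T-\delta$.*

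With violation $\beta+1$, the cost is at most $B+T\le2A+3B$, compared with $352A+192B$ in the EL paper. The upper bound also applies when centers are unrestricted.

*Proof.* Let $\mu_v$ be the centroid of $\sigma_L^{-1}(v)$, and let $B_v=\sum_{j\in\sigma_L^{-1}(v)}\|j-\mu_v\|^2$. For every point $y$,

$$\sum_{j\in\sigma_L^{-1}(v)}\|j-y\|^2=B_v+n_v\|\mu_v-y\|^2.\tag{4}$$

In particular, $\sum_vB_v\le B$. Run Algorithm 1 with $w(v,y)=\|\mu_v-y\|^2$. By Minkowski's inequality,

$$w(f)=\sum_j\|\mu_{\sigma_L(j)}-\sigma_U(j)\|^2\le T.$$

Distribute the clients of each source $v$ uniformly at random, subject to $y$ receiving exactly $g'(v,y)$ of them. Each goes to $y$ with probability $g'(v,y)/n_v$. By (4) and Lemma 7.3, the expected cost is $\sum_vB_v+w(g')\le B+\rho T$. A minimum-cost assignment with loads $g'(y)$ costs no more, and it can be found by a flow computation.

For the lower bound, let $e_1,\dots,e_m$ be orthonormal vectors. Realize the spider with $h=0$, $x_r=be_r$ and $y_r=(a+b)e_r$, where $a=\sqrt{A/m}$ and $b=\sqrt{B/m}$. A hub client pays $(a+b)^2$ at a tip. An outer client pays $b^2$ at $h$, $a^2$ at its own tip, and $b^2+(a+b)^2$ at another tip. By Lemma 6.2, the cost is

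$$mb^2+N(a+b)^2-2b(a+b)q\ \ge\ B+\frac Nm\Big(1-\frac2L\Big)T.$$

Choose $m$ as in the proof of Theorem 3.1, and add a distant location as in Lemma 6.1. ∎

### B.2 $k$-center

Here the cost is the largest assignment distance. As in the EL paper, $\mathcal F$ may differ from $\mathcal C$.

**Theorem B.2.** *If $M\ge2L-1$, an $[L,M]$-solution of radius at most $A+2B$ that opens only facilities of $\mathcal F_U$ can be computed in $O(k^3+n)$ time. For $L\ge2$ and all $A,B\ge0$, there is a feasible instance in which no $[L,M]$-solution has smaller radius.*

*Proof.* Use the solution of Theorem 3.2. By Lemma 7.2, $g'(v,y)>0$ implies $f(v,y)>0$, and hence $c(v,y)\le A+B$. Every client therefore travels at most $A+2B$.

For the lower bound, take the spider with $a=A$, $b=B$ and $m>M+W$, and add a distant location as in Lemma 6.1. Suppose no outer client uses the tip of another leg. At most $M$ outer clients use the hub. Each remaining one needs a hub client to join it at its tip, because $L\ge2$. Then $m\le M+W$, a contradiction. So some outer client travels $A+2B$. ∎

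The point construction does not depend on the objective, so the condition $M\ge2L-1$ is necessary for $k$-means and $k$-center as well.

### B.3 Opening costs and budgets

Theorem 3.2 opens a subset of $\mathcal F_U$. It therefore never increases nonnegative opening costs, and it preserves any knapsack or matroid constraint that $S_U$ satisfies. Its bound on the assignment cost applies unchanged to these problems.
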